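\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\gR}{\mathrel{\mathcal R}}
\newcommand{\gL}{\mathrel{\mathcal L}}
\newcommand{\gJ}{\mathrel{\mathcal J}}

\title{Quadratic Word Equations with a Linear Side under Fixed Regular
Constraints: Short Nielsen Paths and NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability is NP-complete for regular word equations (Day and Manea)
and, more generally, for quadratic word equations with a linear side
(Yonemoto). Both problems become PSPACE-complete when the variables are
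constrained by automata given in the input. We prove that both remain
NP-complete under constraints from any fixed finite family of regular
languages. Suppose that the constraints are recognized by a monoid of
$\mathcal J$-height $h$ whose subgroups have order at most $g$. We show
that the constrained Nielsen graph of a quadratic equation of size $N$
with a linear side has diameter at most $C_gh^2N^{16}$. The constant
$C_g$ comes from Higman's lemma and is not explicit.
The NP bound extends to stratified systems, a non-quadratic class that
also contains the straight-line systems. It allows the monoid to be
given in the input by its multiplication table, provided that its
subgroups have bounded order, together with tests for constant prefixes,
suffixes and factors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

To solve a word equation $U=V$ is to substitute words for its variables
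so that both sides spell the same word. In applications the variables
are rarely unrestricted. A string may have to consist of digits, follow
a format, or have even length. Such requirements are \emph{regular
constraints} $x\in L$. Schulz~\cite{schulz} showed that satisfiability
remains decidable in their presence, and the problem is now known to be
in PSPACE~\cite{plandowski,dgh}.

\paragraph{Occurrence restrictions and known bounds.}
Call a word \emph{linear} if no variable occurs in it twice. An equation
is \emph{regular} if both sides are linear, and \emph{quadratic} if no
variable has more than two occurrences. Without constraints,
satisfiability of regular equations is NP-hard~\cite{dmn}, and Day and
Manea~\cite{dm} placed it in NP by proving that their Nielsen graphs have
polynomial diameter. Yonemoto~\cite{yonemoto} extended this to quadratic
equations with one linear side.

If automata are part of the input, satisfiability of quadratic equations
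is PSPACE-complete~\cite{rd}. Hardness holds already for the regular
equation $x_1\#\cdots\#x_{n-1}=x_2\#\cdots\#x_n$ with constraints
$x_i\in L_i$ that exclude the letter $\#$, since this expresses
intersection nonemptiness~\cite{kozen}. That hardness is due to the
automata alone. It leaves open whether the interaction of an equation
with a \emph{fixed} family of regular languages can be harder than NP.
To our knowledge, PSPACE was the best upper bound for this problem, even
for regular equations. Table~\ref{tab:complexity} shows what we prove.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Class & No constraints & Fixed constraints & Automata in the input\\
\midrule
Regular & NP-complete~\cite{dmn,dm} & \textbf{NP-complete} & PSPACE-complete\\
Quadratic, linear side & NP-complete~\cite{yonemoto} & \textbf{NP-complete} & PSPACE-complete\\
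Stratified systems & \textbf{NP-complete} & \textbf{NP-complete} & PSPACE-complete\\
\bottomrule
\end{tabular}
\caption{Satisfiability under regular constraints. The upper bounds in
bold are proved here. NP-hardness is inherited from~\cite{dmn}.}
\label{tab:complexity}
\end{table}

\paragraph{Polynomial diameter under constraints.}
We represent constraints by labelling each variable with an element of a
finite monoid $M$. A Nielsen transformation $x\mapsto yx$ must then factor
the label of $x$. The \emph{height} of $M$ is the largest number of
$\mathcal J$-classes in a chain. Write $d(E,F)$ for the least number of
transformations leading from one labelled equation to another.

\begin{theorem}\label{thm:main}
For every $g$ there is a constant $C_g$ with the following property.
Let $M$ be a finite monoid of height $h$ whose subgroups have order at
most $g$. Let $E$ be a quadratic equation of size $N$ with a linear side
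and with labels in $M$. Then $d(E,F)\le C_gh^2N^{16}$ for every labelled
equation $F$ reachable from $E$.
\end{theorem}

The exponent of $N$ is the same for all monoids, and $|M|$ does not enter
the bound.

\paragraph{NP-completeness beyond quadratic equations.}
The resulting NP bound holds for a class in which variables may occur
arbitrarily often.

\begin{definition}\label{def:stratified}
A system of equations is \emph{stratified} if the concatenation of its
right sides is linear and its equations can be divided into strata
$S_1,\dots,S_k$ as follows. Every variable in a right side of $S_j$
occurs at most once in the left sides of $S_j$, and does not occur in
$S_1,\dots,S_{j-1}$.
\end{definition}

There is no restriction on occurrences in the left sides of later strata,
nor on variables that occur in no right side. Quadratic equations with a
linear right side are stratified. So are all pattern matching equations
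$U=w$ with $w$ constant, and all straight-line systems of
concatenations~\cite{lb}.

\begin{theorem}\label{thm:np}
For each fixed $g\ge1$, satisfiability is NP-complete for inputs
consisting of
\begin{enumerate}
\item[(1)] a stratified system over an alphabet $\Sigma$;
\item[(2)] a morphism $\mu$ from $\Sigma^*$ to a monoid that is given by
its multiplication table and whose subgroups have order at most $g$;
\item[(3)] for each variable $x$, a Boolean combination of conditions
$\mu(x)=m$ and conditions stating that a given word $w\in\Sigma^*$ is a
prefix, a suffix, or a factor of $x$.
\end{enumerate}
\end{theorem}

A finite family of regular languages is recognized by a single finite
monoid, so we obtain the following.

\begin{corollary}\label{cor:fixed}
Fix a finite family of regular languages, and allow each variable to be
constrained by members of the family or left unconstrained.
Satisfiability, with the alphabet of the equations part of the input, is
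NP-complete for regular equations, for quadratic equations with a linear
side, and for stratified systems.
\end{corollary}

\paragraph{Why this works although shortcuts change the labels.}
Yonemoto shows that all but $2N$ steps of a path extend variables
occurring once on each side. The segments in between are shortened by
freezing the repeated variables and applying~\cite{dm}. With
constraints, such a shortcut reaches the right words but usually the
wrong labels, and there are exponentially many labellings. The steps are
also no longer reversible.

We first use Green's relations to cut a path into polynomially many
pieces. Each piece either extends a single variable or is governed by
one subgroup of $M$, which restores reversibility. In the second case we
move the words to a normal form and correct the labels one at a time.
Here freezing plays a new role: a correction that works for some of the
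variables still works after further variables are inserted and frozen.
The correction problems are well-quasi-ordered under such insertions.
Hence finitely many correction sequences suffice for equations of all
sizes. We never need to determine which labellings are reachable.

\paragraph{Related work.}
Day, Manea, and Nowotka~\cite{dmn} studied regular constraints for
regular-ordered equations, whose shared variables appear in the same
order on both sides. Diekert, Natterer, and Thumm~\cite{dnt} applied
Green's relations to quadratic equations with constraints in order to
study the exponent of periodicity. Our use of $\mathcal J$-classes along
a path is close in spirit to theirs.

For equations in which every variable occurs once on each side and there
are no constants, prefix extensions are the moves of Rauzy
induction~\cite{rauzy}. Our normal form is due to
Fickenscher~\cite{fickenscher}. Orbits of mapping class groups on tuples
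from a finite group are a related subject, usually approached by
classifying the orbits in a stable range~\cite{dt}. Fixing one coordinate
at a time is the usual stabilizer chain method for permutation groups,
and the use of a well-quasi-order to bound witnesses is familiar from
well-structured transition systems~\cite{fs}.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} defines labelled equations and their
transformations. Section~\ref{sec:main} derives Theorem~\ref{thm:main}
from three lemmas and then proves them. Section~\ref{sec:systems} proves
Theorem~\ref{thm:np}. Section~\ref{sec:quadratic} gives a weaker bound
for arbitrary quadratic equations, and Section~\ref{sec:conclusion} lists
what is not settled here.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Monoids}
Let $M$ be a finite monoid. We write $s\le_{\mathcal R}t$,
$s\le_{\mathcal L}t$ and $s\le_{\mathcal J}t$ for $s\in tM$, $s\in Mt$ and
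$s\in MtM$, respectively. The associated equivalences are Green's
relations $\mathcal R$, $\mathcal L$ and $\mathcal J$. A \emph{subgroup}
of $M$ is a subsemigroup that is a group. We use the following standard
facts~\cite{pin}.
\begin{enumerate}
\item[(G1)] If $s\gL t$ then $sm\gL tm$, and if $s\gR t$ then $ms\gR mt$.
Hence the $\mathcal J$-class of $smt$ depends only on $m$, the
$\mathcal L$-class of $s$, and the $\mathcal R$-class of $t$.
\item[(G2)] If $s\gJ t$ and $s\le_{\mathcal R}t$, then $s\gR t$. The same
holds for $\mathcal L$.
\item[(G3)] If $s$, $t$ and $st$ lie in one $\mathcal J$-class $J$, then
$J$ contains an idempotent $e$. Let $R_e$ and $L_e$ be its $\mathcal R$-
and $\mathcal L$-class. Then $G=R_e\cap L_e$ is a group. For all
$\mathcal R$-classes $R\subseteq J$ and $\mathcal L$-classes
$L\subseteq J$ we can choose $a_R\in R\cap L_e$ and $b_L\in R_e\cap L$,
and $\gamma\mapsto a_R\gamma b_L$ is a bijection from $G$ to $R\cap L$.
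\end{enumerate}

\subsection{Labelled equations}
Let $\Sigma$ be an alphabet of constants and $\mu:\Sigma^*\to M$ a
surjective morphism. A \emph{labelled equation} $E=(U,V,\lambda)$ consists
of two words over constants and variables, and a label $\lambda(x)\in M$
for each variable occurring in them. We extend $\lambda$ to words
multiplicatively, with $\lambda=\mu$ on constants. The size is
$|E|=|U|+|V|$. A \emph{solution} assigns to each variable a possibly
empty word $\sigma(x)\in\Sigma^*$ such that $\sigma(U)=\sigma(V)$ and
$\mu(\sigma(x))=\lambda(x)$. Labelled systems are defined in the same way.
A variable is \emph{shared} if it occurs exactly once on each side.

\subsection{Nielsen transformations}
We use the rules of~\cite{yonemoto}, with labels added as in~\cite{rd}.
\begin{enumerate}
\item \textbf{Erasure.} If a variable $x$ leads a side and
$\lambda(x)=1$, delete all its occurrences.
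\item \textbf{Cancellation.} If both sides begin with the same symbol,
delete these two occurrences.
\item \textbf{Prefix extension.} If the sides begin with a variable $x$
and a different symbol $y$, substitute $x\mapsto yx$ and delete the
leading $y$ of each side. Give $x$ any new label $\lambda'(x)$ with
$\lambda(x)=\lambda(y)\lambda'(x)$. We say that $x$ is \emph{extended}.
\end{enumerate}
All other labels are kept, except that labels of variables that no longer
occur are dropped. On quadratic equations the rules preserve quadraticity
and do not increase the size.

A \emph{shared extension} is an extension of a shared variable. Up to
exchanging the sides, it has the form
\begin{equation}\label{eq:shared}
 (xA,\;yPxB)\ \to\ (xA,\;PyxB),\qquad \lambda(x)=\lambda(y)\lambda'(x).
\end{equation}
It moves one occurrence of $y$ within its side, so we can identify the
occurrences before and after the step. The new labels determine the old
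ones. Therefore, given an unlabelled path of shared extensions and a
labelling of its last equation, there is exactly one way to label the
whole path. We call this \emph{labelling backwards}.

\subsection{Paths and acceptance}
The \emph{Nielsen graph} of $E$ consists of the labelled equations
reachable from $E$. Its diameter is the largest finite distance between
two vertices. A path is \emph{accepting} if it ends at $(\eps,\eps)$.
The next lemma is standard~\cite{rd}.

\begin{lemma}\label{lem:acceptance}
A labelled quadratic equation is satisfiable if and only if it has an
accepting path.
\end{lemma}
\begin{proof}
Let $E\to F$. A solution of $F$ extends to the dropped variables because
$\mu$ is surjective, and composing it with the substitution solves $E$.
Conversely, let $\sigma$ solve a nonempty equation $E$. If a leading
variable has empty value, erase it. Otherwise both sides are nonempty,
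and we cancel their leading symbols if they are equal. If they differ,
one of them is a variable whose value begins with the value of the other.
Extend it, using the label of the remainder of its value. In each case
the result has a solution for which $|\sigma(U)|+|E|$ is smaller.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

Throughout this section, $M$ has height $h$ and its subgroups have order
at most $g$. The notation $O_g$ hides constants depending only on $g$.

\subsection{Proof outline}
We cut a path of shared extensions into pieces of two kinds. A \emph{run}
is a path of shared extensions that all extend the same variable. The
second kind needs a definition.

Let $W$ be a set of shared variables. An equation is \emph{$W$-headed} if
its sides begin with two distinct variables of $W$. Each side then splits
into \emph{blocks} $yw$, where $y\in W$ and $w$ contains no variable of
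$W$. A $W$-headed labelled equation is \emph{$W$-coherent} if, for some
$\mathcal J$-class $J$,
\begin{enumerate}
\item[(C1)] $\lambda(y)\in J$ for every $y\in W$;
\item[(C2)] the labels of the two leading variables are
$\mathcal R$-equivalent;
\item[(C3)] $\lambda(yws)\in J$ whenever a block $yw$ is followed by
$s\in W$.
\end{enumerate}
A \emph{coherent segment} is a path that, for some $W$, leads from a
$W$-headed equation to a $W$-coherent one by extending only variables
of $W$.

The following three lemmas concern arbitrary labelled quadratic equations
of size at most $N$. They are proved in Subsections~\ref{sec:runs},
\ref{sec:decomposition} and~\ref{sec:coherent}.

\begin{lemma}\label{lem:run}
Every run can be replaced by a run with the same endpoints and length at
most $(h+g)N$.
\end{lemma}

\begin{lemma}\label{lem:decomposition}
Every path of shared extensions is a concatenation of $O(hN^3)$ runs and
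coherent segments.
\end{lemma}

\begin{lemma}\label{lem:coherent}
Every coherent segment can be replaced by a path of shared extensions
with the same endpoints and length $O_g(N^{12})$.
\end{lemma}

Together they give the constrained version of the shortening lemma
of~\cite{yonemoto}.

\begin{corollary}\label{cor:shared}
Every path of shared extensions between labelled quadratic equations of
size at most $N$ can be replaced by one with the same endpoints and
length $O_g(h^2N^{15})$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the right side is linear, and take a path from $E$ to $F$.
Forgetting the labels gives an ordinary Nielsen path. By
\cite[Lemmas~5 and~6]{yonemoto}, it contains at most $2N$ operations other
than shared extensions. Indeed, the right side stays linear, and
$|U|+2|V|$ is preserved by shared extensions and decreased by all other
operations. Apply Corollary~\ref{cor:shared} to the at most $2N+1$
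segments between these operations.
\end{proof}

\subsection{Shortening runs}\label{sec:runs}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Let the run extend $x$, starting from $(xA,\,s_1\cdots s_mxB)$. Write its
length as $qm+r$ with $0\le r<m$, and put $p=\lambda(s_1\cdots s_m)$.
The final words depend only on $r$. The initial label of $x$ is
$p^q\lambda(s_1\cdots s_r)$ times its final label.

For some $j<h$ we have $p^j\gJ p^{j+1}$, so $p^j=p\,p^ju$ for some $u$ by
(G2). Then $p^j=p^kp^ju^k$ for all $k$. Choosing $k\ge1$ with $p^k$
idempotent gives $p^{j+k}=p^j$. Thus the powers from $p^j$ onwards form a
subgroup, and $p^q=p^{q'}$ for some $q'<h+g$. Labelling the run of length
$q'm+r$ backwards from the same final labels gives the same initial
labels.
\end{proof}

\subsection{Decomposing a path}\label{sec:decomposition}
A constraint can prevent a variable from absorbing a certain symbol. The
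occurrences behind that symbol are then out of reach. We define a set of
live occurrences that captures this, and show that it rarely changes.

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
Let the path be $E_0\to\cdots\to E_T$, with labellings $\lambda_t$. For
$0\le t<T$, let step $t$ be $x_t\mapsto y_tx_t$, so that
\[
 \lambda_t(x_t)=\lambda_t(y_t)\,\lambda_{t+1}(x_t).
\]
Let $J_t$ and $R_t$ be the $\mathcal J$-class and the $\mathcal R$-class
of $\lambda_t(x_t)$. After step $t$, the variable $x_t$ still leads a
side. If $t<T-1$, it follows that $x_{t+1}=x_t$ or $y_{t+1}=x_t$. In both
cases
\begin{equation}\label{eq:next}
 \lambda_{t+1}(x_{t+1})\le_{\mathcal R}\lambda_{t+1}(x_t).
\end{equation}

\emph{Stable steps.}
Call step $t$ \emph{stable} if $t<T-1$, $\lambda_{t+1}(x_t)\in J_t$, and
$J_{t+1}=J_t$. Labels can only rise in the $\mathcal J$-order, so at most
$hN$ steps change the $\mathcal J$-class of a label. Between such steps,
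$J_t$ is one of at most $N$ fixed classes, and by~\eqref{eq:next} it can
only descend. Hence only $O(hN^2)$ steps are not stable.

\emph{Live occurrences.}
For an occurrence $o$ of a shared variable, let $p_t(o)$ be the label in
$E_t$ of the prefix of its side that ends with $o$. Call $o$ \emph{live}
at time $t$ if its variable has its label in $J_t$ and $p_t(o)\in R_t$.
Let $\Lambda_t$ be the set of live occurrences. Note that
\begin{equation}\label{eq:moved}
 \text{if $y_t$ is shared and $\lambda_t(y_t)\in J_t$, then the occurrence
 moved by step $t$ lies in $\Lambda_t$,}
\end{equation}
because $\lambda_t(y_t)\gR\lambda_t(x_t)$ by (G2).

We claim that $\Lambda_{t+1}\subseteq\Lambda_t$ if step $t$ is stable.
Let $o\in\Lambda_{t+1}$. The step changes the $\mathcal J$-class of no
label, so the variable of $o$ has its label in $J_t$ at time $t$. If $o$
is the moved occurrence, apply~\eqref{eq:moved}. For every other
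occurrence, on either side, \eqref{eq:shared} gives
\[
 p_t(o)=\lambda_t(y_t)\,p_{t+1}(o).
\]
By \eqref{eq:next} and (G2) we have $\lambda_{t+1}(x_t)\in R_{t+1}$, so
$p_{t+1}(o)\gR\lambda_{t+1}(x_t)$. Multiplying on the left by
$\lambda_t(y_t)$ gives $p_t(o)\gR\lambda_t(x_t)$, as claimed.

Call a stable step \emph{quiet} if $\Lambda_{t+1}=\Lambda_t$. Since
$|\Lambda_t|\le N$, only $O(hN^3)$ steps are not quiet.

\emph{Extended variables are live.}
Suppose that step $t$ is quiet and that $y_t$ is a shared variable with
label in $J_t$. We claim that both occurrences of $x_t$ lie in
$\Lambda_t$. The leading one does by definition. Let $o'$ be the other
one, and let $o$ be the moved occurrence. By~\eqref{eq:moved},
$o\in\Lambda_t=\Lambda_{t+1}$. Thus $p_{t+1}(o)\in J_t$, and
$p_{t+1}(o)\gL\lambda_t(y_t)$ by (G2). By (G1),
\[
 p_{t+1}(o')=p_{t+1}(o)\,\lambda_{t+1}(x_t)\ \gL\
 \lambda_t(y_t)\,\lambda_{t+1}(x_t)\in J_t .
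\]
Now (G2) gives $p_{t+1}(o')\gR p_{t+1}(o)$. Hence
$o'\in\Lambda_{t+1}=\Lambda_t$.

\emph{The decomposition.}
Split the path into maximal runs. Only $O(hN^3)$ of them contain a step
that is not quiet. Consider a maximal sequence $\rho_1,\dots,\rho_k$ of
consecutive runs with only quiet steps. Along it, $J=J_t$ and
$\Lambda=\Lambda_t$ are constant. It suffices to show that
$\rho_3\cdots\rho_{k-1}$ is a coherent segment when $k\ge4$.

Let $\rho_j$ extend $z_j$, and put $W=\{z_2,\dots,z_k\}$. For $j\ge2$,
the first step of $\rho_j$ is $z_j\mapsto z_{j-1}z_j$, and the label of
$z_{j-1}$ is in $J$. So both occurrences of $z_j$ lie in $\Lambda$. The
segment starts at an equation led by $z_2$ and $z_3$. It ends at the first
equation $E_t$ of $\rho_k$, which is led by $z_{k-1}$ and $z_k$. All
occurrences of variables of $W$ are live in $E_t$, which gives (C1) and
(C2). If a block $yw$ is followed by an occurrence $o$ of $s\in W$, then
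\[
 p_t(o)\le_{\mathcal J}\lambda_t(yws)\le_{\mathcal J}\lambda_t(y).
\]
Both outer terms lie in $J$, which gives (C3).
\end{proof}

\subsection{Labels in a finite group}\label{sec:group}
We now treat the system to which coherent segments will be reduced.

A \emph{pair} on a set $W$ of $n\ge2$ letters is $\pi=(\pi_0,\pi_1)$,
where each word $\pi_i$ contains every letter of $W$ exactly once. It is
\emph{irreducible} if no nonempty proper prefixes of $\pi_0$ and $\pi_1$
have the same set of letters. Let $y$ be the first letter of $\pi_i$ and
$x\ne y$ that of $\pi_{1-i}$. The \emph{move of type $i$} shifts $y$ to
the place just before $x$ in $\pi_i$. This is the shared extension
$x\mapsto yx$ of the regular equation $\pi_0=\pi_1$. Moves preserve
irreducibility and the last letter of each word. A move is undone by
repeating it, so reachability is symmetric.

A pair is \emph{layered} if it has the form
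\[
 \pi_0=a\,B_1\cdots B_k\,b,\qquad
 \pi_1=b\,\widetilde B_1\cdots\widetilde B_k\,a,
\]
where $a,b$ are letters, $k\ge0$, and $\widetilde B_j$ is the reversal of
the \emph{layer} $B_j$. We use two known results. In the second, layered
pairs are called piece-wise order reversing, and the words are read in the
opposite direction.

\begin{lemma}[{\cite[proof of Theorem~8.11]{dm}; see \cite[Lemma~9]{yonemoto}}]
\label{lem:dm}
If a pair on $n$ letters is reachable from another, then it is reachable
in $O(n^{11})$ moves.
\end{lemma}

\begin{lemma}[{\cite[Theorem~3.1]{fickenscher}}]\label{lem:layered}
Every irreducible pair reaches a layered pair.
\end{lemma}

Let $G$ be a finite group, and fix \emph{weights}
$\kappa_0,\kappa_1:W\to G$. A \emph{state} $(\pi,f)$ consists of an
irreducible pair and a map $f:W\to G$. On states, the move of type $i$
also replaces
\[
 f(x)\quad\text{by}\quad\bigl(f(y)\kappa_i(y)\bigr)^{-1}f(x).
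\]
After the move we can identify $x$ as the first letter of $\pi_{1-i}$, and
$y$ as its predecessor in $\pi_i$. Hence each type of move is injective,
and so it permutes the finite set of states. In particular, reachability
between states is symmetric.

A \emph{task} $\tau=(\pi,\kappa,f,\delta)$ consists of a layered pair,
weights, a map $f$, and \emph{demands} $\delta:W\to G\cup\{*\}$. We
require that exactly one letter $z$ has $\delta(z)\notin\{*,f(z)\}$. A
\emph{witness} for $\tau$ is a sequence of moves from $(\pi,f)$ to a state
$(\pi,\hat f)$, with the same pair, such that $\hat f(y)=\delta(y)$
whenever $\delta(y)\ne*$. Thus a witness corrects one value and restores a
prescribed set of other values, which may be arbitrarily large.

\begin{lemma}\label{lem:task}
There is a constant $c_G$ such that every task on $n$ letters that has a
witness has one of length at most $c_Gn$.
\end{lemma}
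\begin{proof}
For a letter $y$, let $\alpha_i(y)$ be the product of the elements
$f(s)\kappa_i(s)$ over the letters $s$ preceding $y$ in $\pi_i$, taken
from left to right. The \emph{colour} of $y$ is
\[
 \bigl(f(y),\ \delta(y),\ \alpha_0(y),\ \alpha_1(y)\bigr).
\]
The set $\Gamma$ of colours is finite and depends only on $G$. Write
$\tau\preceq\tau'$ if there is an injection from the letters of $\tau$ to
those of $\tau'$ that preserves colours and, in each of the two words,
preserves the order and the first letter.

\emph{Witnesses lift along $\preceq$.}
Let $\tau\preceq\tau'=(\pi',\kappa',f',\delta')$, where $\tau'$ has $n'$
letters, and identify the set $W$ of letters of $\tau$ with its image.
Split $\pi'_i$ into blocks $ys_1\cdots s_r$, with $y\in W$ and all
$s_j\notin W$. For such a block put
\[
 \bar\kappa_i(y)=\kappa'_i(y)\,f'(s_1)\kappa'_i(s_1)\cdots
 f'(s_r)\kappa'_i(s_r).
\]
If $y$ has a successor $y^+$ in $\pi_i$, equality of colours gives
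\[
 f(y)\bar\kappa_i(y)=\alpha'_i(y)^{-1}\alpha'_i(y^+)
 =\alpha_i(y)^{-1}\alpha_i(y^+)=f(y)\kappa_i(y).
\]
So $\bar\kappa_i(y)=\kappa_i(y)$ for every $y$ except possibly the last
letter of $\pi_i$, which a move of type $i$ never shifts.

Imitate a move of type $i$ that shifts $y$ in $\tau$ by $r+1$ moves of
type $i$ in $\tau'$. They carry the block of $y$, intact, to the place
before $x$. Together they multiply the value of $x$ on the left by
$(v\bar\kappa_i(y))^{-1}$, where $v$ is the current value of $y$. This is
the same change as in $\tau$, and no value outside $W$ changes.

Imitating a witness for $\tau$ therefore restores $\pi'$ and meets the
demands on $W$. The demands outside $W$ hold throughout, since the unique
letter of $\tau'$ with an unmet demand is recognized by its colour and
lies in $W$. Writing $\ell(\cdot)$ for the length of a shortest witness,
we conclude that
\begin{equation}\label{eq:lift}
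 \tau\preceq\tau'\quad\Longrightarrow\quad \ell(\tau')\le n'\,\ell(\tau).
\end{equation}

\emph{Tasks are well-quasi-ordered.}
Encode a task by the colours of $a$ and $b$, together with the sequence of
its coloured layers, an element of $(\Gamma^*)^*$. Higman's
lemma~\cite{higman} says that finite sequences over a well-quasi-order are
well-quasi-ordered by embedding. Apply it twice. In every infinite
sequence of tasks we then find $\tau_i,\tau_j$ with $i<j$ that have the
same colours of $a$ and $b$, and such that the layers of $\tau_i$ embed as
subwords into distinct layers of $\tau_j$, in order. Letters of different
layers have the same order in both words of a pair, and letters of one
layer have opposite orders. So the embedding preserves both orders, and
$\tau_i\preceq\tau_j$.

If the lemma failed, we could choose tasks $\tau_1,\tau_2,\dots$ with
witnesses, on $n_1,n_2,\dots$ letters, such that
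$\ell(\tau_j)/n_j>\ell(\tau_i)$ for all $i<j$. This
contradicts~\eqref{eq:lift}.
\end{proof}

\begin{lemma}\label{lem:group}
If a state on $n$ letters is reachable from another, then it is reachable
in $O(n^{11})+c_Gn^2$ moves.
\end{lemma}
\begin{proof}
Let $(\pi,f)$ reach $(\pi',f')$. By Lemmas~\ref{lem:dm}
and~\ref{lem:layered}, there are a layered pair $\pi^\circ$ and sequences
of $O(n^{11})$ moves from $\pi$ to $\pi^\circ$ and from $\pi^\circ$ to
$\pi'$. Since moves permute the states, these sequences lead from
$(\pi,f)$ to some $(\pi^\circ,f_1)$, and from some $(\pi^\circ,f_2)$ to
$(\pi',f')$. By symmetry, all four states are mutually reachable.

If $f_1\ne f_2$, choose a letter $z$ on which they differ. Demand the
value of $f_2$ at $z$ and at every letter where $f_1$ and $f_2$ agree, and
make no other demands. This task has a witness, namely any sequence
leading to $(\pi^\circ,f_2)$. By Lemma~\ref{lem:task} it has one of length
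at most $c_Gn$. The resulting state agrees with $f_2$ on more letters, and
by symmetry it still reaches $(\pi^\circ,f_2)$. After at most $n$
repetitions we arrive at $(\pi^\circ,f_2)$.
\end{proof}

\subsection{Shortening coherent segments}\label{sec:coherent}
We show that all equations leading to a coherent equation have coordinates
in one group, and that the moves of Subsection~\ref{sec:group} describe
them exactly.

\begin{proof}[Proof of Lemma~\ref{lem:coherent}]
Let the segment lead from $D$ to $F$, with set $W$ and class $J$. Number
the sides $0$ and $1$. For a $W$-headed equation $H$, let $\pi(H)$ be the
pair obtained by deleting all symbols outside $W$.

\emph{Block steps.}
Suppose that side $i$ begins with the block $yw$ and that the segment
extends the leading variable $x$ of the other side. Symbols of $w$ are
never extended, and $F$ is $W$-headed. So the segment must go on extending
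$x$ until the whole block has been moved in front of $x$. The equation is
then $W$-headed again. Call this a \emph{block step}. It consists of at
most $N$ extensions, acts on $\pi$ as the move of type $i$, and leaves
every block unchanged as a word. Write $yw_i(y)$ for the block of $y$ on
side $i$. The labels before and after the step satisfy
\begin{equation}\label{eq:block}
 \lambda(x)=\lambda(y)\,\lambda(w_i(y))\,\lambda'(x),
\end{equation}
and $\lambda(w_i(y))$ never changes.

Let $W'$ be the set of letters in the shortest nonempty prefixes of
$\pi_0(D)$ and $\pi_1(D)$ that have the same letters. Moves keep these
letters at the beginning of both words. Hence only variables of $W'$ are
extended, and $F$ is $W'$-coherent. Replacing $W$ by $W'$, we may assume
that the pairs are irreducible.

\emph{Invariants.}
Let $L(y)$ be the $\mathcal L$-class of the label of $y\in W$ in $F$. If
$y$ is not last in $\pi_i(F)$, let $R_i(y)$ be the $\mathcal R$-class of
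the label of its successor there. By (C3) and (G1),
\begin{equation}\label{eq:junction}
 s\,\lambda(w_i(y))\,t\in J\qquad\text{for all }s\in L(y),\ t\in R_i(y).
\end{equation}
Let $\mathcal S$ be the set of $W$-headed labelled equations that reach
$F$ by block steps. We claim that in every $H\in\mathcal S$:
\begin{enumerate}
\item[(a)] each $y\in W$ has its label in $L(y)$;
\item[(b)] the successor of $y$ in $\pi_i(H)$, if there is one, has its
label in $R_i(y)$;
\item[(c)] the two leading labels are $\mathcal R$-equivalent.
\end{enumerate}
This holds in $F$. Consider a block step from $H$ to $H'$ as
in~\eqref{eq:block}, where $H'$ satisfies the claim. In $\pi_i(H')$ the
successor of $y$ is $x$, so $\lambda'(x)\in R_i(y)$. Then
$\lambda(x)\in J$ by~\eqref{eq:junction}, and (G2) gives
\[
 \lambda(x)\gL\lambda'(x),\qquad \lambda(x)\gR\lambda(y).
\]
This proves (a) and (c) for $H$.

For (b), nothing changes on side $1-i$, where $x$ is not a successor. If
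$\pi_i(H)$ begins with $yx$, so does $\pi_i(H')$, and (c) for $H'$ gives
$\lambda(x)\gR\lambda(y)\gR\lambda'(x)$. Otherwise
\[
 \pi_i(H)=y\,u\cdots v\,x\cdots,\qquad
 \pi_i(H')=u\cdots v\,y\,x\cdots,
\]
where possibly $u=v$. Only the successors of $y$ and $v$ need checking.
By (c) for $H'$ we have $\lambda(u)\gR\lambda'(x)\in R_i(y)$, and by (b)
for $H'$ we have $\lambda(x)\gR\lambda(y)\in R_i(v)$. The claim follows.

\emph{Coordinates.}
Since $|W|\ge2$, some block $yw$ of $F$ is followed by some $s\in W$.
Then $\lambda(yw)$, $\lambda(s)$ and their product lie in $J$. Let $G$,
$a_R$ and $b_L$ be as in (G3), so that $|G|\le g$. For $H\in\mathcal S$
define $f_H:W\to G$ by
\[
 \lambda(y)=a_R\,f_H(y)\,b_{L(y)},
 \qquad\text{where $R$ is the $\mathcal R$-class of $\lambda(y)$.}
\]
The state $(\pi(H),f_H)$ determines $H$. Indeed, the blocks and the labels
outside $W$ are those of $F$. Each $y\in W$ is a successor on at least one
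side, so (b) determines the $\mathcal R$-class of its label.

For $y$ not last in $\pi_i$, define
\[
 \kappa_i(y)=b_{L(y)}\,\lambda(w_i(y))\,a_{R_i(y)} .
\]
This element lies in $J$ by~\eqref{eq:junction}, and hence in
$R_e\cap L_e=G$ by (G2). Choose the weights of the last letters
arbitrarily. In coordinates, \eqref{eq:block} becomes
\[
 f_H(x)=f_H(y)\,\kappa_i(y)\,f_{H'}(x).
\]
So block steps within $\mathcal S$ act on states as moves.

\emph{The short path.}
By Lemma~\ref{lem:group}, some sequence of $O(N^{11})+c_GN^2$ moves leads
from the state of $D$ to that of $F$. Carry it out by block steps on the
underlying words, and label it backwards from $F$. The resulting path
starts at some $D'\in\mathcal S$. Since moves are injective, $D'$ has the
same state as $D$, and therefore $D'=D$. There are finitely many groups of
order at most $g$ up to isomorphism, so the path has length
$O_g(N^{12})$.
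\end{proof}

\section{Extension to stratified systems}\label{sec:systems}

We prove Theorem~\ref{thm:np} by removing one stratum at a time. Each
removed stratum becomes a labelled regular equation, to which
Theorem~\ref{thm:main} applies.

\subsection{Removing the last stratum}
For a system $S$, let $b(S)$ be the sum of $\max(|V|-1,0)$ over its right
sides $V$. Let $T$ be the last stratum of a labelled stratified system
$S$. The variables in the right sides of $T$ are its \emph{own} variables.
They occur in no other stratum. The other variables of $T$ are
\emph{imported}.

A \emph{refinement} $\theta$ replaces each imported variable $z$ by a word
over constants and fresh labelled variables, with
$\lambda(\theta(z))=\lambda(z)$. Each fresh variable occurs only once in
all these words together. The \emph{cost} of $\theta$ is
$\sum_z\max(|\theta(z)|-1,0)$. Let $S^\theta$ be the result of applying
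$\theta$ to the strata other than $T$. Let $T^\theta$ be $\theta(T)$ with
the fresh variables regarded as new constants, on which $\mu$ is given by
their labels.

\begin{lemma}\label{lem:refine}
The system $S$ is satisfiable if and only if both $S^\theta$ and
$T^\theta$ are satisfiable for some refinement $\theta$ of cost at most
$b(T)$.
\end{lemma}
\begin{proof}
Suppose that both are satisfiable. Extend a solution of $S^\theta$ to all
fresh variables, using the surjectivity of $\mu$. In a solution of
$T^\theta$, replace each new constant by the value of the corresponding
fresh variable. This preserves the equations and the labels. Giving each
imported variable $z$ the value of $\theta(z)$ yields a solution of $S$.

Conversely, let $\sigma$ solve $S$. We use the standard method of
following positions through the equations, as in~\cite{dmn}. Consider the
positions of the words $\sigma(U)=\sigma(V)$ for all equations of $T$.
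Each position is covered by one symbol occurrence on the left and one on
the right. If $p$ is covered on the right by a variable that also occurs
in a left side of $T$, let $\varphi(p)$ be the corresponding position in
that unique left occurrence. The partial map $\varphi$ is injective and
preserves letters. Positions covered on the left by imported variables are
not in its image. Their orbits $p,\varphi(p),\varphi^2(p),\dots$ are
therefore finite and pairwise disjoint.

Let $p$ and $p+1$ be covered by the same occurrence of an imported
variable $z$, and follow their orbits together. As long as the two current
positions are covered by the same right occurrence, either both orbits end
or their next positions are again adjacent. If at some point they are
covered by different right occurrences, \emph{cut} the word $\sigma(z)$ at
the place corresponding to $p,p+1$. In that case the orbit of $p$ contains
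a position that ends a right occurrence but does not end its word. There
are at most $b(T)$ such positions, and the orbits are disjoint. Hence
there are at most $b(T)$ cuts in total.

The cuts from all occurrences of $z$ divide $\sigma(z)$ into nonempty
pieces, with no pieces if $\sigma(z)=\eps$. Form $\theta(z)$ by keeping
each piece of length one as a constant and replacing each longer piece $u$
by a fresh variable with label $\mu(u)$. The cost is at most $b(T)$, and
$\sigma$ induces a solution of $S^\theta$.

It remains to solve $T^\theta$. Let $I$ be the interval of positions
occupied by a longer piece in some occurrence of an imported variable. The
piece contains no cut, so the orbits of its positions end simultaneously
and $I,\varphi(I),\varphi^2(I),\dots$ are intervals. Each of them lies
within one right occurrence, which is a variable because $|I|\ge2$. Each
except $I$ lies within the left occurrence of an own variable. Over all
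choices of $I$, these intervals are pairwise disjoint.

Contract each interval to the new constant of its piece. Every occurrence
of an imported variable $z$ now reads $\theta(z)$, and the constants of
the equations are untouched. If an own variable occurs on both sides, then
$\varphi$ maps the intervals in its right occurrence bijectively to those
in its left occurrence. So its two occurrences still read the same word.
Contraction preserves the value of $\mu$, and we have a solution of
$T^\theta$.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
NP-hardness holds already for regular equations without
constraints~\cite{dmn}. We prove membership.

\emph{One monoid for all conditions.}
Let $M_0$ be the input monoid. Let $Q$ consist of $\eps$ and all factors of
the words $w$ in the conditions. The \emph{type} of $u\in\Sigma^*$ records
$\mu(u)$, the set of factors of $u$ that lie in $Q$, the longest prefix
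and the longest suffix of $u$ in $Q$, and whether $u\in Q$. It is
computable in polynomial time and decides every condition. Since $Q$ is
closed under taking factors, the types of $u$ and $v$ determine that of
$uv$. So the types form a monoid $M$, onto which $\Sigma^*$ maps
surjectively.

For large $k$, the types of $u^k$ and $u^{k+1}$ can differ only in the
first component. Hence every subgroup of $M$ embeds in $M_0$. Along a
$\mathcal J$-chain, and along the prefixes of a word, the set of factors
changes monotonically. It thus takes at most $|Q|$ values, and at most
$2|M_0||Q|^2$ types share each value. Consequently $M$ has height at most
$K=2|M_0||Q|^3$. The prefixes of a shortest word of a given type have
distinct types, so every element of $M$ can be named by a word of length
at most $K$. With these names, products can be checked in polynomial time.

\emph{Removing the strata.}
Let $N$ bound the size and the number of equations of the system. Guess a
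stratification and labels in $M$ that satisfy the conditions. Then apply
Lemma~\ref{lem:refine} repeatedly, guessing the refinements.

A fresh variable occurs exactly where the variable it refines did, so
$S^\theta$ is again stratified. Each imported variable occurs at most once
in the right sides, so $b(S^\theta)\le b(S)$. Thus there are at most $N$
refinements, each of cost at most $N$. Their composition replaces each
original variable by a linear word of length at most $1+N^2$. All systems
that arise therefore have size $O(N^3)$.

\emph{Checking one stratum.}
In $T^\theta$ each variable occurs at most once in the left sides and at
most once in the right sides. Adjoin a new zero to $M$, map a new constant
$\#$ to it, and join the equations of $T^\theta$ with $\#$ as a separator.
No variable is labelled by the new zero, so no value contains $\#$. The
result is a labelled regular equation with the same solutions. By
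Lemma~\ref{lem:acceptance} and Theorem~\ref{thm:main}, it is satisfiable
if and only if it has an accepting path of length polynomial in $N$ and
$K$. Guess this path and check each step.
\end{proof}

\section{Extension to quadratic equations}\label{sec:quadratic}

Corollary~\ref{cor:shared} does not require a linear side. Following
\cite{yonemoto}, call an extension $x\mapsto yx$ an \emph{$R$-operation}
if $x$ occurs twice on one side and $y$ is a variable occurring twice on
the other.

\begin{theorem}\label{thm:R}
Let $M$ have height $h$ and subgroups of order at most $g$. Every path
with $r$ $R$-operations from a labelled quadratic equation of size $N$ can
be replaced by a path with the same endpoints and length
$O_g\bigl(h^2(r+N)N^{15}\bigr)$.
\end{theorem}
\begin{proof}
The proof of \cite[Theorem~15]{yonemoto} shows that the underlying
unlabelled path can be cut at no more than $2r+2N$ operations so that each
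remaining segment consists of at most $N$ nonshared extensions followed by
shared extensions. Apply Corollary~\ref{cor:shared} to the shared part of
each segment.
\end{proof}

Every path from an aligned-block or cyclic-bridge equation, as defined
in~\cite{yonemoto}, has $r=O(N^3)$; see Lemmas~19 and~23 and the proof of
Corollary~16 there. These two classes therefore also remain in NP under
constraints from any fixed finite family of regular languages.

\section{Conclusion and future work}\label{sec:conclusion}

Fixed regular constraints do not raise the complexity of quadratic word
equations with a linear side. The constrained Nielsen graph has polynomial
diameter, with an exponent independent of the constraints, and
satisfiability is NP-complete even for stratified systems.

Three questions are not settled here. First, our proof gives no explicit
value of $C_g$. A bound polynomial in $g$ would remove the restriction on
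subgroups from Theorem~\ref{thm:np}. Second, for arbitrary quadratic
equations with constraints, our bound still depends on the number of
$R$-operations. Third, stratified systems do not cover an equation with a
linear right side in which a variable of that side occurs more than once
on the left.

\end{document}
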